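# Periodic Schedules for the Adjoint Method and the Instability of Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the adjoint method for optimizing the fixed-point of a contracting network, one or more gradient estimation steps precede each parameter update. We let their number vary periodically, at constant step-size, and ask when every strict saddle of the objective remains linearly unstable. This holds for all networks if and only if the number is constant, or cycles through $m,m,2m,\dots,2m$ with an even number of entries $2m$. For every other periodic schedule and every step-size, there is a linear network with a smooth cost on which a strict saddle is attracting. We also give partial results for periodic step-sizes.

## I. INTRODUCTION

Consider a network $x\leftarrow f(x,w)$ that contracts to a fixed-point $x^*(w)$, and the problem of finding a local minimum of $E(w)=e(x^*(w))$. The adjoint method estimates the gradient using a joint state $z=(x,y)$ and the maps

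$$T(z,w)=\big(f(x,w),\ f_x(x,w)^Ty+\nabla e(x)\big),\qquad h(z,w)=f_w(x,w)^Ty. \tag{1}$$

Estimation alternates with parameter updates:

$$z_{n+1}=T^{m_n}(z_n,w_n),\qquad w_{n+1}=w_n-\epsilon\,h(z_{n+1},w_n). \tag{2}$$

Flynn [1] analyzed (2) with $m_n$ constant. He showed that $m_n=1$ suffices for $\nabla E(w_n)\to0$, given a small step-size and a suitable initial state. His experiments succeed with step-sizes thousands of times larger than the certified one.

In practice, then, one adjusts $\epsilon$ and $m_n$ until the iteration settles, and it matters what settling implies. For gradient descent, a critical point with a direction of negative curvature is unstable under every periodic choice of positive step-sizes. We ask which periodic sequences $m_n$ give (2) the same property. The answer, Theorem 4.6, is in brief as follows.

**Theorem 1.1:** Let $m_n\ge1$ be periodic and let $\epsilon>0$. Suppose that $m_n$ is constant or, up to a shift, repeats a block

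$$(m,\ m,\ \underbrace{2m,\dots,2m}_{\text{an even number}}). \tag{3}$$

Then on every smooth contracting network, every strict saddle of $E$ is linearly unstable for (2). For any other periodic sequence, there is such a network on which a strict saddle is locally attracting.

Thus the block $(1,1,2,2)$ keeps saddles unstable, while $(1,1,2)$, $(1,1,2,2,2)$ and the rearrangement $(1,2,1,2)$ do not. More estimation is no remedy, since $(100,101)$ also fails. The counterexamples are built for the given schedule and step-size. They do not concern the regime of [1], where $\epsilon$ is small relative to the derivative bounds of a given network.

Section III reduces the construction of an attracting saddle to a question about submatrices of circulant matrices. Section IV answers that question for constant step-size. Section V treats varying step-sizes, and Section VI gives an example that can be checked by hand.

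### A. Related Work

The linearization of (2) has been studied under the name of one-shot methods. For a one-step scheme, Griewank [2] expressed its eigenvalues through a symmetric matrix function. Proposition 3.1 adapts this, and the constant case of Theorem 1.1 follows easily from that symmetry. Bonazzoli, Haddar and Vu [3] treat a constant number of inner steps for linear inverse problems. Varying numbers of inner steps, chosen adaptively, appear in [4], [5]. These works concern convergence rather than the stability of saddles.

In bilevel optimization, warm-started methods have first-order guarantees [6], [7]. Second-order guarantees have been obtained with accurate inner loops and added noise [8], or with cubic regularization [9]. Saddle avoidance for gradient descent is established in [10], [11], [12]. We know of no published classification of inner-loop schedules.

In control theory, periodic gains are known to stabilize systems that constant gains cannot, as in Brockett's problem [13]. There the system is given and the gain is designed. Here the gain is given and the system ranges over all networks. We borrow four classical ideas: lifting of periodic systems [14], inertia counts for indefinite forms [15], gyroscopic stabilization [16], and recovery of a sequence from its higher correlations [17].

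## II. ASSUMPTIONS

The state $x$ ranges over a Euclidean space, and $w\in\mathbb R^d$. A *network* is a pair $(f,e)$ of $C^2$ maps, in any dimensions, with the following properties from [1].

**Assumption 2.1:** There is a $\beta<1$ with $\|f_x\|\le\beta$ everywhere.

**Assumption 2.2:** The cost $e$ is bounded below, and the first and second derivatives of $f$ and $e$ are bounded.

It is convenient to count time in applications of $T$:

$$z_t=T(z_{t-1},w_{t-1}),\qquad w_t=w_{t-1}-a_t\,h(z_t,w_{t-1}). \tag{4}$$

A *schedule* is an $M$-periodic sequence $a_t\ge0$ with nonempty support $S\subset\mathbb Z_M$. Algorithm (2) is the case $a=\epsilon 1_S$, where the gaps between consecutive points of $S$ are the $m_n$. A schedule is *palindromic* if $a_t=a_{c-t}$ for some integer $c$ and all $t$.

Each critical point $\bar w$ of $E$, together with the fixed-point of $T(\cdot,\bar w)$, is fixed by the map $\Phi$ that performs one period of (4). The eigenvalues of $D\Phi$ there are its *multipliers*. The point is *attracting* if all multipliers have modulus below 1, and *unstable* if one has modulus above 1. Its *index* is the number of negative eigenvalues of $H=\nabla^2E(\bar w)$. A *strict saddle* is a critical point of positive index.

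A schedule is *safe* if every strict saddle of every network is unstable. It *has a trap* if some network has an attracting strict saddle. These notions are unchanged by translating the schedule or replacing $M$ by a multiple. They are also unchanged by scaling $a$, which amounts to scaling $e$.

Our traps use the *delay line*

$$f_1=\beta w,\qquad f_j=\beta x_{j-1}\quad(j\ge2), \tag{5}$$

with finitely many units $x_j\in\mathbb R^d$ and any prescribed $\beta\in(0,1)$.

## III. STABILITY CRITERIA

Let $\mathcal L=e(x)+y^Tf(x,w)$, $A=f_x$ and $B=f_w$, with all derivatives evaluated at the fixed point. Put $X(\zeta)=\zeta(I-\zeta A)^{-1}B$ and

$$C(\zeta)=\sum_{l\ge1}C_l\zeta^l=X^T\mathcal L_{xx}X+X^T\mathcal L_{xw}+\mathcal L_{wx}X+\zeta\mathcal L_{ww}.$$

The $C_l$ are real symmetric matrices that decay geometrically. Differentiating $\nabla E(w)=h(z^*(w),w)$, where $z^*(w)$ is the fixed-point of $T(\cdot,w)$, gives $C(1)=H$.

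**Proposition 3.1:** For $|\lambda|\ge1$, the space $\ker(D\Phi-\lambda I)$ is isomorphic to the space of sequences $(u_t)_{t\in\mathbb Z}$ satisfying

$$u_t-u_{t-1}+a_t\sum_{l\ge1}C_lu_{t-l}=0,\qquad u_{t+M}=\lambda u_t. \tag{6}$$

Moreover, every polynomial $\sum_{l\ge2}C_l\zeta^l$ with real symmetric coefficients arises from a delay line at $\bar w=0$.

*Proof:* The linearization of (4) is

$$\begin{aligned}\delta x_t&=A\,\delta x_{t-1}+Bu_{t-1},\\ \delta y_t&=A^T\delta y_{t-1}+\mathcal L_{xx}\delta x_{t-1}+\mathcal L_{xw}u_{t-1},\\ u_t&=u_{t-1}-a_t\big(B^T\delta y_t+\mathcal L_{wx}\delta x_t+\mathcal L_{ww}u_{t-1}\big).\end{aligned}$$

Eigenvectors correspond to two-sided solutions that are multiplied by $\lambda$ over each period. These are bounded as $t\to-\infty$. Since $\|A\|<1$, the first two equations determine $\delta x$ and $\delta y$ uniquely from $u$. Substituting them in the third gives (6).

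For the last claim, the $j$th block of $X$ on (5) is $\beta^j\zeta^jI$. Take $e=\frac12\sum_l\beta^{-l}x_1^TC_lx_{l-1}$, multiplied by a smooth compactly supported function equal to 1 near the origin. ∎

A *kernel* is a map $\gamma$ from $\mathbb Z_M$ to the real symmetric $d\times d$ matrices. It is *scalar* if $d=1$. Let $\Gamma=(\gamma(t-s))_{t,s\in\mathbb Z_M}$ be its block circulant, and define

$$L(\gamma)=\big(a_s^{-1}\delta_{ss'}I+\gamma(s-s')\big)_{s,s'\in S}.$$

Call $\gamma$ *admissible* if it lies in the connected component of $0$ in $\{\det L\ne0\}$. Its *mobility* $\mu(\gamma)$ is the sum of all $d\times d$ blocks of $L(\gamma)^{-1}$.

Vectors and matrices indexed by $S$ are extended by zero to $\mathbb Z_M$. With $D=\operatorname{diag}(a_tI)$, the matrix $L$ is invertible exactly when $I+D\Gamma$ is, and then

$$L^{-1}=(I+D\Gamma)^{-1}D. \tag{7}$$

The next result builds a network in which the slow motion of the parameter follows $-\mu\nabla E$ instead of $-\nabla E$.

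**Proposition 3.2:** Let $\gamma$ be admissible and $H_0$ real symmetric. Suppose every eigenvalue of $\mu(\gamma)H_0$ has positive real part. Then for all small $\eta>0$, some delay line has an attracting critical point with Hessian $\eta H_0$.

*Proof:* The admissible set is open and connected. By polynomial approximation it contains a path $\gamma^\tau$, $0\le\tau\le1$, from $0$ to $\gamma$ that is polynomial in $\tau$.

Write $\xi=1/\lambda$. On sequences with $u_{t+M}=\lambda u_t$, the unit delay acts as

$$V_\xi(u_1,\dots,u_M)=(\xi u_M,u_1,\dots,u_{M-1}),\qquad V_\xi^M=\xi I.$$

Define

$$\Lambda(\xi,\tau)=I+D\sum_{j=1}^MV_\xi^j\otimes\gamma^\tau(j).$$

This matrix is invertible on the compact set $(\{|\xi|\le1\}\times\{0\})\cup(\{1\}\times[0,1])$. Hence it is invertible on an open neighborhood $\mathcal O$ of that set in $\mathbb C^2$.

Consider $\tau_\rho(\xi)=\log(1-\rho\xi)/\log(1-\rho)$ on the closed unit disc. As $\rho\uparrow1$, its distance from $[0,1]$ tends to zero uniformly. The function itself tends to zero uniformly outside any neighborhood of $\xi=1$. So its graph lies in $\mathcal O$ for some $\rho<1$.

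Take a Taylor polynomial of $\tau_\rho$ of high degree and divide it by its value at 1. This gives a real polynomial $\tau$ with $\tau(0)=0$ and $\tau(1)=1$, such that $\Lambda(\xi):=\Lambda(\xi,\tau(\xi))$ is invertible for $|\xi|\le1$. Now set

$$C(\zeta)=(1-\zeta)\sum_{j=1}^M\zeta^j\gamma^{\tau(\zeta^M)}(j)+\eta\zeta^2H_0.$$

This polynomial is divisible by $\zeta^2$, so a delay line realizes it, and $C(1)=\eta H_0$. Equation (6) becomes

$$(I-V_\xi)u=-\eta\,\Lambda(\xi)^{-1}D\,(V_\xi^2\otimes H_0)u. \tag{8}$$

Suppose (8) has unit solutions $u$ with $|\xi|\le1$ along a sequence $\eta\downarrow0$. Pass to a subsequence on which $\xi$ and $u$ converge. The limit satisfies $(I-V_\xi)u=0$, so $\xi\to1$ and $u\to(v,\dots,v)$ with $v\neq0$. Summing the $M$ blocks of (8) and using (7) gives

$$\frac{1-\xi}{\eta}\,u_M\longrightarrow-\mu(\gamma)H_0v.$$

Since $\operatorname{Re}(1-\xi)\ge0$, the matrix $\mu(\gamma)H_0$ has an eigenvalue with nonpositive real part. This is a contradiction. ∎

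In particular, an admissible scalar kernel with $\mu<0$ produces an attracting strict local maximum with one parameter.

## IV. SCHEDULE SELECTION

We begin with a sufficient condition for safety, stated generally enough to serve in Section V as well.

**Proposition 4.1:** Let $q_0\mid q_1\mid\dots\mid q_n$ be divisors of $M$, with $n\ge0$. Suppose that for $q_0\mid t$ we have $a_t>0$ and

$$1/a_t=b_0-\sum_{i=1}^nb_i1_{\{q_i\mid t\}},\qquad b_i\ge0.$$

Suppose $S$ contains no other point, except possibly $M/2$. Then a critical point of index $\iota$ has at least $\iota$ multipliers in $(1,\infty)$, counted with multiplicity.

*Proof:* Let $G_l=C_1+\dots+C_l$, so that $G_l\to H$. For $0\le\zeta<1$ define the kernel

$$\gamma_\zeta(j)=\sum_{l\equiv j\ (\mathrm{mod}\ M)}\zeta^lG_l.$$

If $\zeta>0$ and $L(\gamma_\zeta)p=0$, extend $p$ periodically. Then $u_t=\sum_{s\le t}\zeta^{-s}p_s$ solves (6) with $\lambda=\zeta^{-M}$, and $p\mapsto u$ is injective. It therefore suffices to find null spaces of total dimension at least $\iota$.

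Let $(Jp)_s=p_{-s}$. Since $a_t=a_{-t}$, the matrix $JL(\gamma_\zeta)$ is real symmetric. At $\zeta=0$ it is invertible and has $Nd$ negative eigenvalues, where $N$ is the number of pairs $\{s,-s\}\subset S$ with $s\ne-s$.

Put $r_i=M/q_i$. For each $k\in\mathbb Z_{r_0}$ with $2k\neq0$, let $r$ be the smallest $r_i$ with $2k\not\equiv0\pmod{r_i}$. Place $k$ in a set $K$ if its residue modulo $r$ lies in $(0,r/2)$. Exactly one of $k,-k$ is chosen, so $|K|=N$. Moreover,

$$k,k'\in K\cup\{0\},\quad k+k'\equiv0\ (\mathrm{mod}\ r_i)\quad\Longrightarrow\quad 2k\equiv0\ (\mathrm{mod}\ r_i). \tag{9}$$

Indeed, otherwise $k$ and $k'$ would select the same $r\mid r_i$ and have opposite residues modulo $r$.

Consider the vectors supported on $q_0\mathbb Z_M$ that have the form

$$p_t=\sum_{k\in K\cup\{0\}}v_k\exp(2\pi ikt/M).$$

Here $v_k\in\mathbb C^d$ is arbitrary for $k\in K$, and $v_0$ lies in the complex span of the eigenvectors of $H$ with negative eigenvalues. These vectors form a space of dimension $Nd+\iota$. Orthogonality of characters and (9) give

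$$p^*JL(\gamma_\zeta)p=r_0\,v_0^*\Big(b_0I+\sum_{q_0\mid l}\zeta^lG_l\Big)v_0-\sum_{i=1}^nb_ir_i\sum_{\substack{j\in\mathbb Z_{r_i}\\2j=0}}\Big\|\sum_{k\equiv j\ (\mathrm{mod}\ r_i)}v_k\Big\|^2.$$

As $\zeta\uparrow1$, the sum over $l$ equals $(H+o(1))/(1-\zeta^{q_0})$. So for some $\zeta_1<1$ the form is nonpositive on the whole space.

Number the eigenvalues of $JL(\gamma_\zeta)$ in increasing order. Those numbered $Nd+1,\dots,Nd+\iota$ are positive at $0$ and nonpositive at $\zeta_1$. Each therefore vanishes somewhere in $(0,\zeta_1]$. ∎

We turn to necessary conditions. The first is that the schedule must look the same when time is reversed.

**Proposition 4.2:** A schedule that is not palindromic has a trap on a delay line.

*Proof:* Suppose first that $\mu(\gamma)$ is symmetric for all small kernels, in every dimension. Given $j_1,\dots,j_n\in\mathbb Z_M$, take $d=n+1$ and

$$\gamma(j)=\theta\sum_{i:\,j_i=j}(E_{i-1,i}+E_{i,i-1}),$$

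where the $E_{i,i'}$, $0\le i,i'\le n$, are matrix units. Expand (7) in powers of $\theta$, and compare the coefficients of $\theta^n$ in the entries $(0,n)$ and $(n,0)$ of $\mu$. With $t_0=0$ and $t_i=j_1+\dots+j_i$, this gives

$$\sum_t\prod_{i=0}^na_{t-t_i}=\sum_t\prod_{i=0}^na_{t+t_i}.$$

By translation the identity holds for all $t_0,\dots,t_n$. Thus, for $t$ uniform in $\mathbb Z_M$, the random vectors $(a_{t-j})_j$ and $(a_{t+j})_j$ have the same moments. They take finitely many values, so they have the same law. Hence $a$ is palindromic.

For a schedule that is not palindromic, there is consequently a small admissible kernel with $\mu^{-1}=Y_0+\Omega$, where $Y_0$ is symmetric positive definite and $\Omega\ne0$ is antisymmetric.

Adding a symmetric matrix $Y$ to every $\gamma(j)$ multiplies $\det L$ by $\det(I+\mu Y)$ and changes $\mu^{-1}$ to $\mu^{-1}+Y$. So we may move the symmetric part of $\mu^{-1}$ along any path that keeps $\mu^{-1}$ invertible. Let $Q$ be the orthogonal projection onto the range of $\Omega$. Move the symmetric part linearly to $I$, and then linearly to $H_0=I-2Q$. The first segment is allowed by positivity. The second is allowed because $\Omega$ has no real eigenvalue on its range.

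At the end, $(\mu H_0)^{-1}=H_0(H_0+\Omega)=I-\Omega$, whose eigenvalues have real part 1. Since $H_0$ has a negative eigenvalue, Proposition 3.2 gives a trap. ∎

From here on, kernels are scalar and $a_t=a_{c-t}$. Let $(Jp)_t=p_{c-t}$, and use the orthonormal basis

$$\chi_k(t)=M^{-1/2}\exp\big(2\pi ik(t-c/2)/M\big),\qquad -M/2<k\le M/2.$$

For $|k|<M/2$ we have $J\chi_k=\bar\chi_k=\chi_{-k}$. Every circulant has the form $\Gamma=\sum_kg_k\chi_k\chi_k^*$. The *graph* of a Hermitian matrix $Q$ joins $k\neq l$ when $\chi_k^*Q\chi_l\ne0$.

**Lemma 4.3:** If $k\ne l$ are connected in the graph of $Q$, then $\chi_k^*(I+Q\Gamma)^{-1}Q\chi_l$ does not vanish identically near $\gamma=0$.

*Proof:* A power series that vanishes for real $\gamma$ also vanishes for complex $\gamma$, so the $g_j$ may be treated as independent variables. Take a shortest path $k=k_0,\dots,k_n=l$. No other ordering of its interior vertices is a path from $k$ to $l$. The coefficient of $g_{k_1}\cdots g_{k_{n-1}}$ is therefore $\pm\prod_i\chi_{k_{i-1}}^*Q\chi_{k_i}\neq0$. ∎

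Call $\gamma$ *accretive* if $L+L^T$ is positive definite. Accretive kernels form an open convex set containing $0$. They are admissible and have $\mu>0$. For such a kernel put

$$R=L^{-1}-\mu^{-1}L^{-1}\mathbf 1\mathbf 1^TL^{-1}=\lim_{\theta\to\infty}(L+\theta\mathbf 1\mathbf 1^T)^{-1}. \tag{10}$$

This is the inverse of the compression of $L$ to $\mathbf 1^\perp\subset\mathbb R^S$, extended by zero.

**Proposition 4.4:** Suppose $M$ is the least period of $a$, and $\mu\ge0$ for all admissible scalar kernels. Then for every accretive kernel,

$$\chi_k^*R\chi_{-k}\ge0\qquad(0<|k|<M/2). \tag{11}$$

*Proof:* Write $\chi=\chi_k$, and set

$$\alpha=\chi^*L^{-1}\chi,\qquad \nu=\chi^*L^{-1}\bar\chi,\qquad b=\chi^*L^{-1}\mathbf 1.$$

Define $\alpha',\nu'$ in the same way with $R$ in place of $L^{-1}$. The matrix $L^{-1}J$ is real symmetric. It follows that $\nu$ and $\nu'$ are real, and that

$$\alpha-\alpha'=b^2/\mu,\qquad \nu-\nu'=|b|^2/\mu. \tag{12}$$

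Since $M$ is the least period, the Fourier support of $a$ generates $\mathbb Z_M$, so the graph of $D$ is connected. By (7), Lemma 4.3 and analyticity, $b\ne0$ on a dense set of accretive kernels. By continuity it suffices to exclude $\nu'<0$ when $b\ne0$.

For $g\in\mathbb C$ and $\theta\in\mathbb R$, add the real circulant $g\chi\chi^*+\bar g\bar\chi\bar\chi^*+\theta\mathbf 1\mathbf 1^T$ to $\Gamma$. By the matrix determinant lemma and (10), this multiplies $\det L$ by $F_0(g)+\theta F_1(g)$, where

$$F_0=|1+g\alpha|^2-|g|^2\nu^2,\qquad F_1=\mu\big(|1+g\alpha'|^2-|g|^2\nu'^2\big).$$

The new mobility is the logarithmic derivative of the determinant in $\theta$, namely $F_1/(F_0+\theta F_1)$.

Use the variable $v=1/g$. The function $F_0$ is positive outside the disc $\Delta_0=\{|v+\alpha|\le|\nu|\}$. The function $F_1$ is positive outside $\Delta_1=\{|v+\alpha'|\le|\nu'|\}$ and negative in its interior. By (12), the centers are at distance $\delta=|b|^2/\mu>0$. If $\nu'<0$, then

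$$|\nu|=\big|\delta-|\nu'|\big|<\delta+|\nu'|,$$

so an arc of $\partial\Delta_1$ lies outside $\Delta_0$.

Move $v$ from $\infty$ to that arc, avoiding $0$ and $\Delta_1$ on the way, and then a short distance into $\Delta_1$. Near the start and on the final stretch we have $F_0>0$, and we take $\theta=0$ there. In between we have $F_1>0$, so $\theta$ can be chosen continuously to keep $F_0+\theta F_1>0$. The endpoint is an admissible kernel with negative mobility, a contradiction. ∎

When the step-size is constant, the inequalities (11) leave very few possibilities.

**Proposition 4.5:** Let $a=1_S$ be palindromic with least period $M$. Suppose $P=|S|\ge2$, the gaps of $S$ have greatest common divisor 1, and $\mu\ge0$ for all admissible scalar kernels. Then $M/2$ is an odd integer, and a translate of $S$ equals $2\mathbb Z_M\cup\{M/2\}$.

*Proof:* Minimality of $M$ means that $S+j\ne S$ for $j\ne0$. In particular $S\ne\mathbb Z_M$ and $M\ge3$.

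*Step 1: centering.* Suppose $M$ is even and $c$ is odd. At $\gamma=0$, the matrix $R$ is the orthogonal projection onto the vectors supported on $S$ with zero sum. The reflection has no fixed point, so $\operatorname{tr}(RJ)=-1$. On the other hand $J\chi_{M/2}=-\chi_{M/2}$, so (11) gives $\operatorname{tr}(RJ)\ge-\|R\chi_{M/2}\|^2$. Then $\chi_{M/2}$ is supported on $S$, which is impossible. So $2t=c$ is solvable in $\mathbb Z_M$, and after a translation $c=0$.

*Step 2: the inequalities are equalities.* The real characters are $\chi_0$ and, for even $M$, $\chi_{M/2}$. Let $\kappa\in\{1,2\}$ be their number. Their restrictions to $S$ are independent, by the assumption on the gaps. Let $U$ be the space of vectors supported on $S$ and orthogonal to them. Let $\Pi$ be the orthogonal projection onto $U$. It has rank $P-\kappa$ and commutes with $J$.

For small $\gamma$, the inverse of the compression of $L$ to $U$ is $R_U=(I+\Pi\Gamma)^{-1}\Pi$. This equals $R$ when $M$ is odd. When $M$ is even, it is the limit of $R$ as $g_{M/2}\to+\infty$, as in (10). Hence

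$$\nu_k:=\chi_k^*R_UJ\chi_k\ge0$$

for all $k$, with $\nu_k=0$ at the real characters and $\nu_{-k}=\nu_k$ at the others. From $\Pi(I+\Gamma)R_U=\Pi$ we obtain

$$\sum_k(1+\operatorname{Re}g_k)\,\nu_k=\operatorname{tr}(\Pi J)=\#\{s\in S:2s=0\}-\kappa\le0.$$

Therefore $\nu_k=0$ for every $k$ and every small $\gamma$, and $S$ contains every solution of $2s=0$.

*Step 3: $S$ is almost invariant under a translation.* By Lemma 4.3, $k$ and $-k$ lie in different components of the graph of $\Pi$ whenever $0<|k|<M/2$. The real characters are isolated vertices, and negation permutes the other components. Choose signs $\sigma_k=\pm1$ on those components, constant on each, with $\sigma_{-k}=-\sigma_k$. Define

$$\Omega=\sum_{0<|k|<M/2}i\sigma_k\chi_k\chi_k^*=\big(\omega(t-s)\big)_{t,s}.$$

This is a real antisymmetric circulant that commutes with $\Pi$ and is isometric on $U$. Taking Frobenius norms,

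$$\sum_j\omega(j)^2=\frac{M-\kappa}{M},\qquad\sum_{s,t\in S}\omega(t-s)^2\ge\|\Pi\Omega\Pi\|_F^2=P-\kappa.$$

Subtracting the second relation from $P$ times the first gives

$$\sum_j\omega(j)^2\,|(S+j)\setminus S|\le\frac{\kappa(M-P)}{M}.$$

So some $j$ with $\omega(j)\ne0$, and hence $2j\neq0$, satisfies

$$1\le|(S+j)\setminus S|\le\frac{\kappa(M-P)}{M-\kappa}.$$

This rules out $\kappa=1$. Thus $M$ is even and $0,M/2\in S$. Minimality of $M$ then forces $P\ge3$, so $|(S+j)\setminus S|=1$. Consequently $S$ consists of full cosets of $\langle j\rangle$ together with one progression $S_*$ of difference $j$, which is a nonempty proper subset of its coset.

*Step 4: $j$ has odd order.* Let $S_0,S_1$ be the two parity classes of $S$. Then $U$ consists of the vectors on $S$ with zero sum on each class. Write $\widehat Z(k)=\sum_{s\in Z}\exp(2\pi iks/M)$. At $\gamma=0$, the identities $\nu_k=0$ read

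$$\sum_{i=0,1}\Big(\widehat S_i(2k)-\frac{\widehat S_i(k)^2}{|S_i|}\Big)=0\qquad\text{for all }k. \tag{13}$$

Equivalently, for every $n\in\mathbb Z_M$,

$$\#\{s\in S:2s=n\}=\sum_{i=0,1}\frac{|S_i\cap(n-S_i)|}{|S_i|}.$$

If the left side is 2, then $S=n-S=n+S$, so $n=0$. Hence $\{0,M/2\}$ is the only pair $\{s,s+M/2\}$ in $S$.

Suppose $j$ has even order, necessarily at least 4. A full coset would contain two such pairs, so $S=S_*$. Then $S$ is an arc of the cycle $\langle j\rangle$ that contains $0$ and $M/2$ and is invariant under negation. Such an arc is the whole cycle, a contradiction. So $j$ has odd order, and in particular $j\in2\mathbb Z_M$.

*Step 5: identification of $S$.* Each coset of $\langle j\rangle$ now lies in one parity class. Label the classes so that $S_*\subset S_1$. Call $k$ *active* if $kj\neq0$ in $\mathbb Z_M$. If $k$ is active then so is $2k$, and full cosets contribute nothing to (13). Thus

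$$|S_1|\,\widehat S_*(2k)=\widehat S_*(k)^2\qquad(k\text{ active}).$$

Since $S_*+j\neq S_*$, some active $k$ has $\widehat S_*(k)\ne0$. Choose one for which this nonzero modulus is smallest. The identity then gives $|\widehat S_*(k)|\ge|S_1|\ge|S_*|$. Consecutive terms of $\widehat S_*(k)$ are distinct complex numbers of modulus 1, so $S_1=S_*$ is a single point.

By symmetry this point is $0$ or $M/2$, and the other of the two lies in $S_0$. Hence $M/2$ is odd. Translating by $M/2$ if necessary, we have $S_1=\{M/2\}$ and $0\in S_0$.

Now (13) says that $\varphi=\widehat S_0/|S_0|$ satisfies $\varphi(2k)=\varphi(k)^2$ for all $k$. Since $\varphi$ takes finitely many values, $|\varphi|\in\{0,1\}$. Since $0\in S_0$, the value $|\varphi(k)|=1$ occurs exactly when the $k$th character is trivial on $S_0$. So $\varphi$ is the transform of the uniform distribution on $\langle S_0\rangle$, and $S_0$ is a subgroup. Finally $S$ generates $\mathbb Z_M=2\mathbb Z_M\oplus\{0,M/2\}$, so $S_0=2\mathbb Z_M$. ∎

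The main result now follows.

**Theorem 4.6:** Let $m_n\ge1$ be periodic and let $\epsilon>0$.

1. If $m_n$ is constant, or repeats a block (3) up to a shift, then (2) is safe under Assumptions 2.1 and 2.2.
2. Otherwise, for every $\beta\in(0,1)$, there is a delay line (5) with a smooth compactly supported cost on which (2) has an attracting nondegenerate strict saddle. If the schedule is palindromic, this can be a strict local maximum with $d=1$.

*Proof:* For part 1, apply Proposition 4.1 with $n=0$. In the constant case take $q_0=M=m$. For a block (3) with $2r$ entries equal to $2m$, take $q_0=2m$ and $M=2m(2r+1)$. After a translation, $S=q_0\mathbb Z_M\cup\{M/2\}$.

For part 2, Proposition 4.2 covers schedules that are not palindromic. In the palindromic case, normalize $\epsilon=1$, take the least period, and translate so that $0\in S$. Let $m$ be the greatest common divisor of the gaps. The matrix $L(\gamma)$ involves only the values of $\gamma$ on $m\mathbb Z_M$. Dividing $S$ and $M$ by $m$ therefore leaves the family of matrices $L$, and the admissible mobilities, unchanged.

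If all admissible scalar mobilities were nonnegative, Proposition 4.5 would show that the gaps form a block (3). So one is negative, and Proposition 3.2 applies with $H_0=-1$. ∎

Three remarks clarify the scope of the theorem.

- In part 2, the Hessian at the saddle can be arbitrarily small. The trap does not require $\epsilon$ to be large relative to the curvature of $E$ there.
- The basin of a trap contains the states $(z^*(w_0),w_0)$ with $w_0$ near the saddle. Starting from an exact gradient does not prevent it.
- Part 1 has a global consequence under one further hypothesis. By [11, Theorem 2], if a $C^1$ map has invertible derivative almost everywhere, then the initial points that converge to unstable fixed points form a null set. Whenever $\Phi$ has this property, convergence to a strict saddle occurs only from a null set of initial states.

## V. STEP-SIZE CONSTRAINTS

The same propositions apply to the one-step method with a periodic step-size, which is (4) with every $a_t>0$.

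**Corollary 5.1:**

1. A step-size that decreases strictly through a period of length $M\ge3$, and then restarts, has a trap.
2. Let $M\ge3$, with $a_t=\epsilon'$ at multiples of $M$ and $a_t=\epsilon$ elsewhere. The schedule is safe if $\epsilon'\ge\epsilon$ and has a trap if $\epsilon'<\epsilon$.
3. If $a_t$ is a positive nondecreasing function of $\gcd(t,2^n)$, the schedule is safe.

*Proof:* The first schedule is not palindromic, so Proposition 4.2 applies. The safe cases follow from Proposition 4.1, with the divisors $1\mid M$ and $1\mid2\mid\dots\mid2^n$ respectively. If $\epsilon'<\epsilon$, then at $\gamma=0$,

$$M\,\chi_1^*R\chi_{-1}=(\epsilon'-\epsilon)-\frac{(\epsilon'-\epsilon)^2}{\sum_{t\in\mathbb Z_M}a_t}<0.$$

Propositions 4.4 and 3.2 then give a trap. ∎

So one long step per period keeps saddles unstable, while one short step may not. Part 3 includes the silver step-sizes of [18], capped at any level.

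## VI. AN EXAMPLE

### A. Network and cost

Take two units with $f(x,w)=(\sin w,\cos w)$. Let $e(x)=-2x_1^2-3x_2$ on a neighborhood of the closed unit disc, cut off smoothly outside it. Then

$$E(w)=-2\sin^2w-3\cos w.$$

The origin is a strict local maximum, with $E''(0)=-1$. We use $\epsilon=1$.

### B. Constant schedules

Two applications of $T$ give the exact gradient. With $m_n=2$ the update is therefore

$$w'=w+4\sin w\cos w-3\sin w=2w-\tfrac{13}{6}w^3+O(w^5),$$

which has multiplier 2. With $m_n=1$ the linearization is $u_t=-2u_{t-1}+4u_{t-2}$, which has the multiplier $\sqrt5-1>1$. The maximum is unstable in both cases.

### C. Varying schedules

Now alternate $m_n=2,1$. The first update gives $w'$ as above. At the second update the adjoint is still $y=(-4\sin w,-3)$, so

$$w''=w'+4\sin w\cos w'-3\sin w'=-\tfrac13w^3+O(w^5).$$

The iteration converges cubically to the maximum from every nearby $w$, whatever the initial $x$ and $y$.

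If the same counts are used in the order $2,1,1,2$, the linearized parameter takes the values $u,2u,0,8u,16u$. The maximum is unstable again, as Theorem 4.6 requires.

## VII. CONCLUSION

At constant step-size, we determined all periodic choices of positive inner iteration counts for which the adjoint method leaves every strict saddle unstable. Apart from the constant choices, they form the single family (3). Every other choice can stabilize a saddle on a linear feed-forward network.

Two questions remain open. For general periodic step-sizes, Proposition 4.1 is sufficient for safety and Propositions 4.2 and 4.4 give necessary conditions, but we have no full classification. Also, our schedules are fixed in advance. The adaptive rules of [4], [5] choose the counts from the iterates, and would need a separate analysis.
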